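\documentclass[conference, draftcls, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks[3]

\begin{document}
\title{Extremal Inputs of Doubly Symmetric Channels and \\ a Sharp Entropy Power Inequality for \\ Randomly Weighted Sums over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least mutual information that an $n$-ary input of given Shannon entropy can produce across a doubly symmetric channel, for every $n \ge 2$.
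This class contains all discrete channels whose symmetry group is doubly transitive on the inputs.
The minimum is always attained by the distribution with one large mass and $n-1$ equal small masses.
As a first application, we obtain over every finite field the sharp lower bound on the entropy of a weighted sum of independent variables, where the weights are known, independent, and uniform on the nonzero elements.
As a second application, we show that symmetric noise is the worst memoryless additive noise of given entropy, code by code: after a rescaling of its coordinates, any code over a finite field has no larger equivocation under the given noise than on the $n$-ary symmetric channel.
More generally, for every discrete memoryless channel there is an errors-and-erasures channel of the same symmetric capacity whose reliability function is no larger at any rate.
\end{abstract}

\section{Introduction}

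Among the $n$-ary probability vectors of given Shannon entropy, let $\bv_{n}(\cdot)$ be the one with a single large mass and $n-1$ equal small masses.
Harremo\"{e}s and Tops{\o}e \cite{topsoe} showed that it has the largest index of coincidence.
Sakai and Iwata \cite{sakai} showed that it has the largest $\ell_{\alpha}$-norm for every $\alpha > 0$; see also \cite{berry, harremoes}.
They deduced that, under a uniform input, the $n$-ary symmetric channel minimizes Gallager's $E_{0}$ function among uniformly focusing channels of given mutual information.
This continued the binary results of \cite{fabregas, alsan}, and other channels with a uniform input were treated in \cite{sakai2, sakai3}.
The $E_{0}$ function governs random coding.
These results therefore do not say whether symmetric noise is the worst for a given code, or for the best codes at rates where the reliability function is unknown.

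For binary inputs such questions are answered by Mrs.\ Gerber's lemma \cite{wyner, chayat}.
It gives the extremes of information combining \cite{land, sutskover}.
It also shows that the binary symmetric channel is the least capable symmetric channel of given capacity \cite{geng, sasoglu_thesis}, so that codes designed for it work on all the others \cite{sasoglu_thesis}.

Less is known for larger alphabets.
Witsenhausen \cite{witsenhausen} proved that $\bv_{n}(\cdot)$ is the extremal input of one particular channel, the $n$-ary symmetric channel; see also \cite{dikshtein, gu}.
Criteria for domination by that channel were studied in \cite{makur}.
For sums on a finite group, the sharp entropy inequality is known for abelian groups whose order is a power of two, where subgroups determine the answer \cite{jog}.
A conjectured extension to other groups is false \cite{disproof}, and non-sharp bounds for prime order were given in \cite{sasoglu, guruswami}.
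Over a finite field, the usual way to defeat subgroups and keep a code linear is to insert random nonzero multipliers, as in nonbinary LDPC codes \cite{bennatan} and polar codes \cite{sta, abbe}.
The resulting channels have a doubly transitive symmetry group, a hypothesis which also occurs in recent work on Reed--Muller codes \cite{pfister}.
To our knowledge, the sharp entropy inequality in this setting was not known.

In this study we prove it.
Theorem~\ref{th:main} shows that $\bv_{n}(\cdot)$ minimizes the mutual information at fixed input entropy for every doubly symmetric channel, in the sense of Definition~\ref{def:doubly}.
Theorem~\ref{th:epi} is the resulting entropy power inequality for sums with random multipliers, and Corollary~\ref{cor:combining} is its version with side information.
Theorem~\ref{th:capable} shows that every doubly symmetric channel is more capable than an errors-and-erasures channel of the same capacity.
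Theorem~\ref{th:codes} and Corollary~\ref{cor:reliability} then compare individual codes, and reliability functions at all rates.

The method of \cite{sakai} deforms a probability vector monotonically toward $\bv_{n}(\cdot)$ and relies on invariance under all permutations.
The mutual information of a doubly symmetric channel need not have this invariance, and the hypothesis gives no control on triples of input letters.
We study instead a maximal counterexample.
A second-moment estimate (Lemma~\ref{lem:two}) shows that it has only one large mass, and a contraction estimate for the other masses (Lemma~\ref{lem:tail}) gives a contradiction.

\section{Preliminaries}

\subsection{$n$-ary probability vectors and doubly symmetric channels}

All alphabets are finite, logarithms are natural, and $0 \ln 0 = 0/0 = 0$.
Put $r \triangleq n-1$.
Let $\mathcal{P}_{n}$ be the set of $n$-ary probability vectors, $\bu_{n}$ the uniform one, and $\be_{x}$ the point mass at $x$.
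Define
\begin{align}
d(\bp) \triangleq D(\bp \,\|\, \bu_{n}) = \ln n - H(\bp), \qquad
\bv(t) \triangleq t \be_{1} + (1-t) \bu_{n}, \qquad
c(t) \triangleq d(\bv(t))
\end{align}
for $t \in [0,1]$.
In the notation of \cite{sakai}, $\bv(t) = \bv_{n}(\frac{1-t}{n})$.
For $m > 0$ and $z \ge -m$, let
\begin{align}
\psi_{m}(z) \triangleq (m+z) \ln \Big( 1 + \frac{z}{m} \Big) - z = \int_{0}^{z} \frac{z-v}{m+v} \dd v,
\qquad \psi \triangleq \psi_{1} .
\label{eq:psi}
\end{align}
Then $\psi_{m}(z) = m \psi(z/m)$ is nonnegative, convex in $z$, and nonincreasing in $m$.
We have
\begin{align}
c(t) = \frac{\psi(rt) + r \psi(-t)}{n}, \qquad c(0) = c'(0) = 0, \qquad c''(t) = \frac{r}{(1-t)(1+rt)} .
\label{eq:c}
\end{align}
Hence each $\bp$ determines a unique $\lambda(\bp) \in [0,1]$ with $c(\lambda(\bp)) = d(\bp)$.
The vector $\bar{\bv}_{n}(\bp) \triangleq \bv(\lambda(\bp))$ has the same entropy as $\bp$.

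Let $W$ be a discrete memoryless channel (DMC) with inputs $1, \dots, n$, and let $I(\bp, W)$ be its mutual information under the input $\bp$.
The \emph{symmetric capacity} is $I(\bu_{n}, W)$.
Put $Q \triangleq \bu_{n} W$ and $G_{x}(y) \triangleq W(y \mid x)/Q(y)$.
We regard $G_{1}, \dots, G_{n}$ as random variables under $Q$, so that $\E G_{x} = 1$ and $\sum_{x} G_{x} = n$.
Let $T$ be the decreasing rearrangement of $(G_{1}, \dots, G_{n})$.

\begin{definition}
\label{def:doubly}
The channel $W$ is \emph{doubly symmetric} if the conditional law of $(G_{i}, G_{j})$ given $T$ is the same for all ordered pairs $i \neq j$.
\end{definition}

Equivalently, given $T$, each pair $(G_{i}, G_{j})$ is distributed as two entries of $T$ drawn without replacement.
This holds whenever a group acts on the inputs and outputs, doubly transitively on the inputs, with $W(\sigma y \mid \sigma x) = W(y \mid x)$.

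Until the end of Section~\ref{sect:main}, $W$ is doubly symmetric.
We write
\begin{align}
G \triangleq G_{1}, \quad
\bar{G} \triangleq \frac{n-G}{r}, \quad
G_{\bp} \triangleq \sum_{x} p_{x} G_{x}, \quad
m_{t}(f) \triangleq 1 - t + tf, \quad
t_{x}(\bp) \triangleq \frac{n p_{x} - 1}{r} .
\end{align}
Definition~\ref{def:doubly} gives $\E[G_{j} \mid G_{i}, T] = (n - G_{i})/r$ for $j \neq i$, and therefore
\begin{align}
\E[ G_{\bp} \mid G_{x} ] = m_{t_{x}(\bp)}(G_{x}) .
\label{eq:cond}
\end{align}
The divergence $C \triangleq \E[G_{x} \ln G_{x}]$ does not depend on $x$.
Thus $C$ is the capacity, and
\begin{align}
I(\bp, W) = C - D_{W}(\bp), \qquad D_{W}(\bp) \triangleq D(\bp W \,\|\, Q) = \E \psi( G_{\bp} - 1 ) .
\label{eq:I}
\end{align}

\subsection{Properties of the channel along the distributions $\bv(\cdot)$}

Let $F(t) \triangleq D_{W}(\bv(t)) = \E \psi(t(G-1))$, so that $F(0) = F'(0) = 0$.
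For real $\nu$, put
\begin{align}
\varrho \triangleq \frac{F''}{c''}, \qquad
\Omega_{\nu} \triangleq F - \nu c, \qquad
\Theta_{\nu} \triangleq D_{W} - \nu d .
\end{align}
Then $\Omega_{\nu}'' = (\varrho - \nu) c''$.
Since $(t + 1/r) c''(t) = 1/(1-t)$, integration by parts gives
\begin{align}
\int_{0}^{s} \frac{\varrho(t) - \nu}{1-t} \dd t = \Big( s + \frac{1}{r} \Big) \Omega_{\nu}'(s) - \Omega_{\nu}(s), \qquad 0 \le s < 1 .
\label{eq:parts}
\end{align}
We call $W$ \emph{degenerate} if $G \in \{0, 1, n\}$ almost surely.
In that case $(G_{1}, \dots, G_{n})$ is either $(1, \dots, 1)$ or $n \be_{x}$ with $x$ uniform.
So $W$ is equivalent to an erasure channel, and $D_{W}$ is a constant multiple of $d$.

\begin{lemma}
\label{lem:shape}
Let $k_{t}(f) \triangleq (1 - f/m_{t}(f))^{2}$. For $0 \le t < 1$,
\begin{align}
\varrho(t) = 1 - \E \bigg[ \frac{G \bar{G}}{m_{t}(G)} \bigg], \qquad
\varrho(t) + (1-t) \varrho'(t) = \E [ \bar{G} \, k_{t}(G) ] .
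\label{eq:rho}
\end{align}
Suppose that $W$ is nondegenerate.
Then $\varrho$ extends to a continuous, strictly concave function on $[0,1]$.
For every $\nu$, the derivative $\Omega_{\nu}'$ is strictly decreasing, then strictly increasing, then strictly decreasing on $(0,1)$, where some pieces may be empty.
In particular, $\{ t \in (0,1) : \Omega_{\nu}'(t) \ge 0 \}$ is an interval.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:shape}]
With $\pi = (1+rt)/n$ we have $m_{t}(G) = \pi G + (1-\pi) \bar{G}$ and
\begin{align}
\varrho(t) = \frac{(1-t)(1+rt)}{r} \, \E \frac{(G-1)^{2}}{m_{t}(G)} = \pi (1-\pi) \, \E \frac{(G - \bar{G})^{2}}{m_{t}(G)} .
\label{eq:rho2}
\end{align}
The first formula in \eqref{eq:rho} follows from $\pi(1-\pi)(G-\bar{G})^{2} + G\bar{G} = m_{t}(G) ((1-\pi) G + \pi \bar{G})$.
By \eqref{eq:rho2}, the derivative of $\varrho(t)/(1-t)$ is $\E[ \bar{G} (G-1)^{2} / m_{t}(G)^{2} ]$, which is the second formula.
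The function $t \mapsto G \bar{G}/m_{t}(G)$ is convex, and strictly so when $G \notin \{0,1,n\}$.
The last assertions follow from $\Omega_{\nu}'' = (\varrho - \nu)c''$ and $\Omega_{\nu}'(0) = 0$.
\end{IEEEproof}

For nondegenerate $W$, let $t^{*}$ be the maximizer of $\varrho$ on $[0,1]$.
For $n \ge 3$, define
\begin{align}
\tau \triangleq \frac{\sqrt{r} - 1}{r + \sqrt{r}} \in \Big( 0, \frac{1}{5} \Big), \qquad \text{so that} \qquad
\frac{1 + r\tau}{n} = \frac{1}{1 + \sqrt{r}}, \qquad
\tau' \triangleq \frac{\tau}{1-\tau} = \frac{\sqrt{r}-1}{n} .
\end{align}

\begin{lemma}
\label{lem:two}
Let $n \ge 3$ and let $W$ be nondegenerate. Then $t^{*} \ge \tau$.
Moreover, if $t_{1}(\bp) \ge t^{*}$ and $t_{2}(\bp) \ge t^{*}$, then
\begin{align}
\E \frac{(G_{1} - G_{2})^{2}}{G_{\bp}} \ge \varrho(t^{*}) \Big( \frac{1}{p_{1}} + \frac{1}{p_{2}} \Big) .
\label{eq:two}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:two}]
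Fix $t \in (0,1)$, and put $\pi = (1+rt)/n$ and $U(f) = \pi f/m_{t}(f)$.
Write $\E_{T}$ for expectation given $T$.
Both $\E_{T}[G \,\cdot\,]$ and $\E_{T}[\bar{G} \,\cdot\,]$ are expectations under probability laws.
Let $a_{1}, q_{1}$ be the mean and variance of $U(G)$ under the first, let $a_{0}, q_{0}$ be those under the second, and put $\varrho_{T} = a_{1} - a_{0}$.
From $(\pi G + (1-\pi)\bar{G}) U(G) = \pi G$ we get
\begin{align}
\pi a_{1} + (1-\pi) a_{0} = \pi, \qquad
\pi (q_{1} + a_{1}^{2}) + (1-\pi)(q_{0} + a_{0}^{2}) = \pi a_{1} ,
\end{align}
which rearrange to
\begin{align}
a_{0} = \pi (1 - \varrho_{T}), \qquad
\varrho_{T} - \varrho_{T}^{2} = \frac{q_{1}}{1-\pi} + \frac{q_{0}}{\pi} .
\label{eq:var}
\end{align}
Hence $\E \varrho_{T} = \varrho(t)$ and $\E_{T}[\bar{G} k_{t}(G)] = \varrho_{T}^{2} + q_{0}/\pi^{2}$.
By \eqref{eq:rho},
\begin{align}
(1-t) \varrho'(t) = \E \bigg[ \frac{(1-\pi) q_{0}}{\pi^{2}} - \frac{q_{1}}{1-\pi} \bigg] .
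\label{eq:drho}
\end{align}
Let $P_{x} = G_{x}/n$ and $u_{x} = U(G_{x}) - a_{0}$.
The Cauchy--Schwarz inequality and $P_{x} + P_{x'} \le 1$ give
\begin{align}
q_{1} = \sum_{x < x'} P_{x} P_{x'} (u_{x} - u_{x'})^{2}
\le \sum_{x < x'} ( P_{x'} u_{x}^{2} + P_{x} u_{x'}^{2} )
= \sum_{x} (1 - P_{x}) u_{x}^{2} = r q_{0} .
\label{eq:q}
\end{align}
At $t = \tau$ we have $(1-\pi)^{2} = r \pi^{2}$.
Thus $\varrho'(\tau) \ge 0$, and $t^{*} \ge \tau$.

For the second assertion take $t = t^{*}$.
The hypothesis says that $p_{1}, p_{2} \ge \pi$; in particular $t^{*} < 1$ and $\varrho'(t^{*}) = 0$.
Put $S = 1/p_{1} + 1/p_{2} \le 2/\pi$ and $h = u_{1}/p_{1} - u_{2}/p_{2}$. Then
\begin{align}
\E_{T}[(G_{1} - G_{2}) h] = S \varrho_{T}, \qquad
\E_{T}[G_{\bp} u_{i}^{2}] = p_{i} (q_{1} + \varrho_{T}^{2}) + (1 - p_{i}) q_{0} .
\end{align}
We claim that $\E_{T}[G_{x} u_{1} u_{2}] \ge -q_{0}$ for all $x$.
For $x \ge 3$, use $2 u_{1} u_{2} \ge -u_{1}^{2} - u_{2}^{2}$.
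For $x = 1$, note that $\sum_{j} u_{j} = \E_{T}[(G + r\bar{G}) u_{1}] = \varrho_{T}$, so $\E[u_{2} \mid G_{1}, T] = (\varrho_{T} - u_{1})/r$.
This gives $\E_{T}[G_{1} u_{1} u_{2}] = -q_{1}/r \ge -q_{0}$ by \eqref{eq:q}.
The case $x = 2$ is the same.
Consequently, by \eqref{eq:var},
\begin{align}
\E_{T}[G_{\bp} h^{2}] \le S \big[ q_{1} + \varrho_{T}^{2} + (S-1) q_{0} \big]
\le S \bigg[ \varrho_{T} + \frac{(1-\pi) q_{0}}{\pi} - \frac{\pi q_{1}}{1-\pi} \bigg] .
\end{align}
By \eqref{eq:drho}, the right-hand side has mean $S \varrho(t^{*})$.
Now take expectations in $(G_{1} - G_{2})^{2}/G_{\bp} \ge 2 (G_{1} - G_{2}) h - G_{\bp} h^{2}$.
\end{IEEEproof}

\section{Results}

Section~\ref{sect:main} proves the extremal property of $\bv(\cdot)$.
Sections~\ref{sect:fields} and~\ref{sect:codes} apply it to sums over finite fields and to channel coding.

\subsection{Bounds on Shannon entropy and mutual information}
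\label{sect:main}

Let $p_{1} < 1$ be a largest mass of $\bp$.
We separate it from the other masses by writing
\begin{align}
s \triangleq t_{1}(\bp) \in [0,1), \qquad
\bp = s \be_{1} + (1-s) \bp', \qquad
\xi \triangleq (1-s)(G_{\bp'} - 1) .
\label{eq:split}
\end{align}
Then $\bp' \in \mathcal{P}_{n}$ and $p'_{1} = 1/n$.

\begin{lemma}
\label{lem:peel}
With the notation \eqref{eq:split},
\begin{align}
d(\bp) = c(s) + (1-s) d(\bp'), \qquad
D_{W}(\bp) = F(s) + \E \psi_{m_{s}(G)}(\xi) ,
\label{eq:peel}
\end{align}
and for every $\nu$,
\begin{align}
\Theta_{\nu}(\bp) \le \Omega_{\nu}(s) + (1-s) \Theta_{\nu}(\bp') .
\label{eq:peel2}
\end{align}
Moreover, $D_{W} \le \eta \, d$ on $\mathcal{P}_{n}$, where $\eta \triangleq \sup_{0 < t \le 1} F(t)/c(t)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:peel}]
The first identity is the chain rule for relative entropy.
For the second, $G_{\bp} = m_{s}(G) + \xi$ and $\E[\xi \mid G] = 0$ by \eqref{eq:cond}.
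Expand $z \ln z$ around $m_{s}(G)$: the linear term has mean zero and the remainder is $\psi_{m_{s}(G)}(\xi)$.
Since $m_{s}(G) \ge 1-s$, the remainder has mean at most $\E \psi_{1-s}(\xi) = (1-s) D_{W}(\bp')$, which gives \eqref{eq:peel2}.

Suppose that $\Theta_{\eta}$ has a positive maximum at $\bp$.
Since $\Omega_{\eta} \le 0$, the vector $\bp$ is neither uniform nor a point mass.
After relabeling, $0 < s < 1$, and \eqref{eq:peel2} contradicts maximality.
\end{IEEEproof}

Inequality \eqref{eq:peel2} discards the term $sG$ in $m_{s}(G)$.
The next two lemmas recover enough of its effect.
The first is an inequality of calculus that does not involve the channel.

\begin{lemma}
\label{lem:calc}
Let $n \ge 3$, $\tau \le s < 1$, and $L = -\ln(1-s)$.
Let $\theta \in (0,1]$ satisfy $\theta L \le \ln r$, and also $\theta \le 2s$ if $n = 3$.
Put $\delta = \theta(1-s)/n$ and
\begin{align}
w(t) &= \begin{cases} 1 & \text{if } 0 \le t \le s, \\[1mm] \dfrac{s + \delta - t}{\delta (1+rt)} & \text{if } s < t \le s+\delta, \end{cases}
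&
J(f) &= \begin{cases} 1 - \psi_{m_{s}(f)}(s)/\psi_{1-s}(s) & \text{if } n \ge 4, \\[1mm] 1 - (1-s)/m_{s}(f) & \text{if } n = 3, \end{cases}
\end{align}
\begin{align}
y_{t}(f) = \int_{\tau}^{t} \frac{1 - k_{v}(f)}{(1-v)^{2}} \dd v = \frac{f}{(1-t) m_{t}(f)} - \frac{f}{(1-\tau) m_{\tau}(f)} .
\end{align}
Then, for all $f \in [0,1]$,
\begin{align}
\int_{\tau}^{s+\delta} w(t) \, y_{t}(f) \dd t \le J(f) \int_{0}^{s+\delta} \frac{w(t)}{1-t} \dd t .
\label{eq:calc}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:calc}]
We omit the argument $f$.
Put $L' = L - \ln(1+\tau') = \ln \frac{1-\tau}{1-s}$.
It suffices to add the two inequalities
\begin{align}
Y \triangleq \int_{\tau}^{s} y_{t} \dd t \le L' J, \qquad
\int_{s}^{s+\delta} w(t) \Big( y_{t} - \frac{J}{1-t} \Big) \dd t \le J \ln(1+\tau') .
\label{eq:goal}
\end{align}

\emph{Step 1: lower bounds on $J$.}
Let $K_{z} = \ln(1 + \frac{z}{1-s}) - \ln(1 + \frac{z}{m_{s}})$. We show that
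\begin{align}
K_{z} \le J \ln \Big( 1 + \frac{z}{1-s} \Big) \qquad \text{for } z \ge \frac{2s}{3} .
\label{eq:K}
\end{align}
The function $g(v) = (1-s+v)/(m_{s}+v)$ is concave and nondecreasing.
Let $V_{z}$ have density proportional to $1/(1-s+v)$ on $[0,z]$.
Then \eqref{eq:K} reads $1 - J \le \E g(V_{z})$.
This is clear for $n = 3$, where $1 - J = g(0)$.

For $n \ge 4$, \eqref{eq:psi} gives $1 - J = \E g(V)$, where $V$ has density proportional to $(s-v)/(1-s+v)$ on $[0,s]$.
Since $\E g(V_{z})$ is nondecreasing in $z$, we may take $z = 2s/3$.
Radau's quadrature inequality states that $\int_{0}^{s} \phi \ge \frac{s}{4} \phi(0) + \frac{3s}{4} \phi(\frac{2s}{3})$ if $\phi''' \ge 0$.
For $\phi(v) = \ln(1 + \frac{v}{1-s})$ it yields
\begin{align}
\E[1-s+V] = \frac{s^{2}/2}{\psi_{1-s}(s)} \le \frac{z}{\phi(z)} = \E[1-s+V_{z}] .
\end{align}
The density of $V$ minus that of $V_{z}$ is nonpositive on an interval $[v_{0}, z]$ and nonnegative outside it.
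If $\ell$ is the affine function that agrees with $g$ at $v_{0}$ and $z$, then $g - \ell$ has the opposite signs.
Hence $\E g(V) - \E g(V_{z}) \le \E \ell(V) - \E \ell(V_{z}) \le 0$, proving \eqref{eq:K}.

Since $K_{s} = -\ln(1 - s^{2} f/m_{s}) \ge s^{2} f/m_{s}$, and since $J = sf/m_{s}$ when $n = 3$, we also obtain
\begin{align}
\frac{f}{m_{s}} \le \kappa J, \qquad \text{where } \kappa = \frac{L}{s^{2}} \text{ for } n \ge 4, \quad \kappa = \frac{1}{s} \text{ for } n = 3 .
\label{eq:kappa}
\end{align}

\emph{Step 2: the first inequality of \eqref{eq:goal}.}
Let $x = (s-\tau)/(1-\tau) \le s$, so that $L' = -\ln(1-x)$.
Both $Y$ and $K_{z}$ vanish at $f = 0$, and
\begin{align}
\frac{\partial Y}{\partial f} = \int_{\tau}^{s} \Big( \frac{1}{m_{t}^{2}} - \frac{1}{m_{\tau}^{2}} \Big) \dd t = \frac{x^{2} (1-f)}{m_{s} (1 + \tau' f)^{2}}, \qquad
\frac{\partial K_{z}}{\partial f} = \frac{sz}{m_{s}(m_{s}+z)} .
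\end{align}
Suppose that $s \le 2/3$.
From $(1-f)(1+sf) \le 1$ we get $Y \le (x/s)^{2} K_{s} \le (x/s)^{2} L J$.
This is at most $L' J$, because $-t^{-2} \ln(1-t)$ decreases on $(0, 2/3]$.
Suppose that $s > 2/3$.
Then $z = s - \tau \ge 2s/3$, and
\begin{align}
\frac{\partial K_{z}}{\partial f} = \frac{s x}{m_{s} (1 + s(1+\tau') f)} \ge \frac{\partial Y}{\partial f},
\end{align}
because $(1-f)(1 + (1+\tau')f) \le 1 + \tau' f$.
So again $Y \le K_{z} \le L' J$.

\emph{Step 3: the second inequality of \eqref{eq:goal}.}
The quotient $m_{t}/(1-t)$ is nondecreasing in $t$.
With \eqref{eq:kappa}, this gives, for $t \ge s$,
\begin{align}
y_{t} - \frac{J}{1-t} \le \frac{J}{1-s} \bigg[ \kappa \bigg( \frac{(1-s)^{2}}{(1-t)^{2}} - \frac{(1-s)^{2}}{(1-\tau)^{2}} \bigg) - 1 \bigg] .
\label{eq:bracket}
\end{align}
Under the probability density $2(s+\delta-t)/\delta^{2}$ on $[s, s+\delta]$, the mean of $(1-s)^{2}/(1-t)^{2}$ is
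\begin{align}
\sum_{j \ge 0} \frac{2}{j+2} \Big( \frac{\theta}{n} \Big)^{j} \le 1 + \frac{2\theta}{3r} \triangleq \alpha .
\end{align}
The bracket in \eqref{eq:bracket} increases with $t$, while $1/(1+rt)$ decreases.
By Chebyshev's integral inequality, it is enough to show that
\begin{align}
B \triangleq \frac{\theta}{2n(1+rs)} \bigg[ \kappa \bigg( \alpha - \frac{(1-s)^{2}}{(1-\tau)^{2}} \bigg) - 1 \bigg] \le \ln(1+\tau') .
\end{align}
If $n = 3$, then $\theta \le 2s$ bounds this bracket by $\frac{5}{3} - s$, and
\begin{align}
B \le \frac{2s(\frac{5}{3} - s)}{6(1+2s)} \le \frac{1}{9} < 0.129 < \ln(1+\tau') .
\end{align}
Let $n \ge 4$.
Then $(1-\tau)^{-2} \ge 1 + 2\tau' \ge \alpha$, so the bracket is at most
\begin{align}
\alpha L \frac{2-s}{s} - 1 = \alpha L \coth \frac{L}{2} - 1 \le \alpha (L+2) - 1 .
\end{align}
Put $v = 1 + rs$.
We have $v \ge 1/(1-s)$ if $1 - s \ge 1/r$, and $v \ge r$ otherwise.
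Hence $\theta L \le \ln v$, and
\begin{align}
B \le \frac{\alpha \ln v + 2\alpha - 1}{2nv},
\end{align}
where the right-hand side decreases in $v \ge 1$.
For $n \ge 5$, we have $\alpha \le 7/6$ and $\tau' \ge 1/n$, so $B \le \frac{2}{3n} \le \ln(1+\tau')$.
For $n = 4$, we have $\alpha \le 11/9$ and $v \ge 1 + 3\tau > 1.46$, so $B < 0.164$, whereas $\ln(1+\tau') > 0.168$.
\end{IEEEproof}

\begin{lemma}
\label{lem:tail}
Let $n \ge 3$ and let $W$ be nondegenerate.
In \eqref{eq:split}, suppose that $p_{x} \le 1/n$ for all $x \ge 2$, that $d(\bp') > 0$, and that $F(\lambda^{*}) = \eta \, c(\lambda^{*})$ for some $\lambda^{*} \in [t^{*}, s]$.
Put $L = -\ln(1-s)$ and
\begin{align}
\theta \triangleq \frac{n \, d(\bp')}{r L}, \qquad
\beta \triangleq \frac{\E \psi_{m_{s}(G)}(\xi)}{(1-s) d(\bp')} .
\end{align}
Then $s$ and $\theta$ satisfy the hypotheses of Lemma~\ref{lem:calc}, and
\begin{align}
\int_{0}^{s+\delta} w(t) \, \frac{\varrho(t) - \beta}{1-t} \dd t \ge 0 .
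\label{eq:tail}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tail}]
Lemma~\ref{lem:two} gives $s \ge \tau$.
The number $\theta L$ is the divergence of the normalized vector $(p_{2}, \dots, p_{n})$ from the uniform law on $r$ points.
The corresponding likelihood ratios are $n p'_{x} \le 1/(1-s)$.
Hence $\theta L \le \min\{L, \ln r\}$.
If $n = 3$ and $s < 1/2$, the two ratios are $1 \pm z$ with $0 \le z \le s/(1-s)$.
The series
\begin{align}
\psi_{m}(z) + \psi_{m}(-z) = \sum_{j \ge 1} \frac{z^{2j}}{j(2j-1) m^{2j-1}}, \qquad |z| \le m,
\label{eq:series}
\end{align}
gives $\theta L = (\psi(z) + \psi(-z))/2 \le z^{2} \ln 2$.
Since $(1-s) L \ge s \ln 2$ for $s \le 1/2$, we get $\theta \le s/(1-s) \le 2s$.
This verifies the hypotheses of Lemma~\ref{lem:calc}.

Define the nonnegative function of $G$
\begin{align}
\zeta \triangleq \frac{\E[\psi_{1-s}(\xi) \mid G]}{(1-s) d(\bp')} = \frac{\E[\psi(G_{\bp'} - 1) \mid G]}{d(\bp')} .
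\end{align}
Lemma~\ref{lem:peel} gives $\E \zeta \le \eta$.
By convexity, $\psi(G_{\bp'} - 1) \le \sum_{x \ge 2} (G_{x}/n) \psi(n p'_{x} - 1)$, and so $\zeta \le \bar{G}$.
Furthermore,
\begin{align}
\beta \le \E[ (1 - J(G)) \zeta ] .
\label{eq:beta}
\end{align}
For $n \ge 4$, this holds because $\xi \le s$ and because, by \eqref{eq:psi}, the ratio $\psi_{m}(z)/\psi_{1-s}(z)$ with $m \ge 1-s$ is nondecreasing in $z$.
For $n = 3$, the variable $\xi$ is a multiple of $G_{2} - G_{3}$ and hence is symmetric given $G$; then \eqref{eq:beta} follows from \eqref{eq:series}.

Let $\mathsf{M}$ be the image of the measure $\zeta \dd Q$ under $\min\{G, 1\}$, plus an atom of mass $\eta - \E\zeta$ at $1$.
It is a measure on $[0,1]$ of total mass $\eta$.
The function $J$ is nondecreasing and at most $1$, and $k_{t}(1) = 0$.
Thus \eqref{eq:beta}, \eqref{eq:rho}, and $\zeta \le \bar{G}$ give
\begin{align}
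\eta - \beta \ge \int J \dd\mathsf{M}, \qquad
\varrho(t) + (1-t) \varrho'(t) \ge \int k_{t} \dd\mathsf{M} .
\label{eq:M}
\end{align}
Let $q(t) = (\eta - \varrho(t))/(1-t)$.
The second inequality says that $q'(t) \le (1-t)^{-2} \int (1 - k_{t}) \dd\mathsf{M}$.
Also $q(t^{*}) \le 0$, because $F \le \varrho(t^{*}) c$.
Since $k_{t} \le 1$ on $[0,1]$ and $t^{*} \ge \tau$, we get $q(t) \le \int y_{t} \dd\mathsf{M}$ for $t \ge t^{*}$, and $y_{t} \ge 0$ for $t \ge \tau$.
Finally, $\Omega_{\eta}(\lambda^{*}) = \Omega_{\eta}'(\lambda^{*}) = 0$, so \eqref{eq:parts} gives $\int_{0}^{\lambda^{*}} q(t) \dd t = 0$.
By \eqref{eq:calc} and \eqref{eq:M},
\begin{align}
\int_{0}^{s+\delta} w q \dd t
= \int_{\lambda^{*}}^{s+\delta} w q \dd t
\le \int \!\! \int_{\tau}^{s+\delta} w \, y_{t} \dd t \dd\mathsf{M}
\le (\eta - \beta) \int_{0}^{s+\delta} \frac{w}{1-t} \dd t ,
\end{align}
which is \eqref{eq:tail}.
\end{IEEEproof}

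We can now prove the main result.

\begin{theorem}
\label{th:main}
For every $n \ge 2$, every doubly symmetric channel $W$ with $n$ inputs, and every $\bp \in \mathcal{P}_{n}$,
\begin{align}
I(\bp, W) \ge I(\bar{\bv}_{n}(\bp), W) .
\end{align}
Equivalently, $D_{W}(\bp) \le \E \psi( \lambda(\bp) (G-1) )$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Equality holds if $n = 2$ or $W$ is degenerate, so we exclude these cases.
Suppose that the continuous function $\Delta(\bp) = D_{W}(\bp) - F(\lambda(\bp))$ has a maximum $\Delta^{*} > 0$, attained at $\bp$.
Relabel the inputs so that $p_{1}$ is a largest mass.
Since $\Delta$ vanishes on $\bv(\cdot)$, we have $d(\bp') > 0$ and $0 < s < \lambda < 1$, where $\lambda = \lambda(\bp)$.
Put
\begin{align}
\mu = \frac{F'(\lambda)}{c'(\lambda)}, \qquad \Omega = \Omega_{\mu}, \qquad \Theta = \Theta_{\mu} .
\end{align}
Then $\Omega'(\lambda) = 0$. For all $\nu$ and all $\hat{\bp} \in \mathcal{P}_{n}$,
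\begin{align}
\Theta_{\nu}(\hat{\bp}) \le \Omega_{\nu}(\lambda(\hat{\bp})) + \Delta^{*}, \quad \text{with equality at } \hat{\bp} = \bp .
\label{eq:max}
\end{align}

\emph{Step 1: $\Omega'(s) > 0$.}
The derivative of $\Delta$ at $\bp$ in the direction $\be_{1} - \bp$ vanishes.
This reads $\E[G \ln G_{\bp}] - \mu \ln(n p_{1}) = \Theta(\bp)$.
By Jensen's inequality and \eqref{eq:cond},
\begin{align}
\E[G \ln G_{\bp}] \le \E[G \ln m_{s}(G)] = F(s) + (1-s) F'(s) ,
\end{align}
while $\ln(n p_{1}) = c(s) + (1-s) c'(s)$. Hence
\begin{align}
\Omega(s) + (1-s) \Omega'(s) > \Omega(\lambda) .
\label{eq:first}
\end{align}
Suppose that $\nu \triangleq F'(s)/c'(s) \le \mu$.
Then $\Omega_{\nu}'$ is nonnegative at $s$ and at $\lambda$, and so on $[s, \lambda]$ by Lemma~\ref{lem:shape}.
Using $c(\lambda) = d(\bp) \le \ln(n p_{1})$, we get
\begin{align}
\Omega(\lambda) - \Omega(s) \ge (\nu - \mu)(c(\lambda) - c(s)) \ge (\nu - \mu)(1-s) c'(s) = (1-s) \Omega'(s) ,
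\end{align}
contrary to \eqref{eq:first}.
Thus $\Omega'(s) > 0 = \Omega'(\lambda)$.
By Lemma~\ref{lem:shape}, $\Omega$ decreases on a possibly empty initial part of $[0,s)$, then increases up to $\lambda$, and decreases on $[\lambda, 1]$.

\emph{Step 2: $\Omega(\lambda) > 0$.}
Suppose that $\Omega(\lambda) \le 0$.
If $\lambda(\bp') \ge \lambda$, then \eqref{eq:peel2} and \eqref{eq:max} give
\begin{align}
\Omega(\lambda) + \Delta^{*} \le \Omega(s) + (1-s)(\Omega(\lambda) + \Delta^{*}) \le \Omega(\lambda) + (1-s) \Delta^{*} ,
\end{align}
which is impossible.
If $\lambda(\bp') < \lambda$, take $\nu = F(\lambda)/c(\lambda) \le \mu$.
Then $\Omega_{\nu}(0) = \Omega_{\nu}(\lambda) = 0$ and $\Omega_{\nu}'(\lambda) \ge 0$, so $\Omega_{\nu} \le 0$ on $[0, \lambda]$ by Lemma~\ref{lem:shape}.
Now \eqref{eq:peel2} and \eqref{eq:max} give $\Delta^{*} \le (1-s) \Delta^{*}$, again impossible.

It follows that $\lambda$ maximizes $\Omega$ on $[0,1]$.
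By \eqref{eq:max}, $\bp$ maximizes $\Theta$ on $\mathcal{P}_{n}$.
Moreover, $\mu < \eta \le \varrho(t^{*})$.

\emph{Step 3: $\bp$ has only one mass above $1/n$.}
The gradient of $\Theta$ along the face of $\mathcal{P}_{n}$ containing $\bp$ in its relative interior vanishes at $\bp$.
So for each $\hat{\bp}$ whose support lies in that of $\bp$,
\begin{align}
D(\hat{\bp} W \,\|\, \bp W) - \mu D(\hat{\bp} \,\|\, \bp) = \Theta(\hat{\bp}) - \Theta(\bp) \le 0 .
\label{eq:sdpi}
\end{align}
Let $x$ satisfy $t_{x} \triangleq t_{x}(\bp) \ge 0$, and let $t \in [0,1]$.
Form $\hat{\bp}$ by changing $p_{x}$ to $(1+rt)/n$ and rescaling the other masses by a common factor.
Then $D(\hat{\bp} \,\|\, \bp) = c(t) - c(t_{x}) - c'(t_{x})(t - t_{x})$.
Data processing from the output to $G_{x}$, together with \eqref{eq:cond}, gives $D(\hat{\bp} W \,\|\, \bp W) \ge F(t) - F(t_{x}) - F'(t_{x})(t - t_{x})$.
Therefore \eqref{eq:sdpi} implies
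\begin{align}
\Omega(t) \le \Omega(t_{x}) + \Omega'(t_{x})(t - t_{x}) \qquad \text{for all } t \in [0,1] .
\label{eq:touch}
\end{align}
In particular $\varrho(t_{x}) \le \mu$.
If $t_{x} \le t^{*}$, then $\varrho \le \mu$ on $[0, t_{x}]$, so $\Omega(t_{x}) \le 0$ and $\Omega'(t_{x}) \le 0$.
As $\lambda > t_{x}$, \eqref{eq:touch} would contradict Step~2.
Thus every nonnegative $t_{x}$ exceeds $t^{*}$, and in particular $s > t^{*}$.

If also $t_{2} \ge 0$, say, then by \eqref{eq:two} the second derivative of $\Theta$ at $\bp$ in the direction $\be_{1} - \be_{2}$ is
\begin{align}
\E \frac{(G_{1} - G_{2})^{2}}{G_{\bp}} - \mu \Big( \frac{1}{p_{1}} + \frac{1}{p_{2}} \Big) > 0 .
\end{align}
This contradicts maximality. Hence $p_{x} < 1/n$ for all $x \ge 2$.

\emph{Step 4: contradiction.}
Taking $x = 1$ and $t = 0$ in \eqref{eq:touch}, we get
\begin{align}
\Omega(s) \ge s \Omega'(s) > 0 .
\label{eq:zero}
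\end{align}
For $t \ge s$, \eqref{eq:touch}, \eqref{eq:zero}, and the convexity of $c$ give $\Omega(t) \le (t/s) \Omega(s) \le (c(t)/c(s)) \Omega(s)$.
That is, $F(t)/c(t) \le F(s)/c(s)$.
On $(0, t^{*}]$ the ratio $F''/c''$ increases, and so does $F/c$, by the monotone form of l'H\^{o}pital's rule.
Therefore $F/c$ attains $\eta$ in $[t^{*}, s]$, and Lemma~\ref{lem:tail} applies.

In the notation of that lemma, $(1-s) d(\bp') = r \delta L$.
By \eqref{eq:peel},
\begin{align}
\Omega(s) + (\beta - \mu) r \delta L = \Theta(\bp) > \max_{0 \le t \le 1} \Omega(t) .
\end{align}
Comparison with $\Omega(s)$ shows that $\beta > \mu$.
Comparison with $\Omega(s+\delta)$ and Taylor's formula show that
\begin{align}
(\beta - \mu) L
> \frac{\Omega'(s)}{r} + \int_{s}^{s+\delta} w(t) \frac{\varrho(t) - \mu}{1-t} \dd t
\ge \int_{0}^{s} \frac{\varrho(t) - \mu}{1-t} \dd t + \int_{s}^{s+\delta} w(t) \frac{\varrho(t) - \beta}{1-t} \dd t ,
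\end{align}
where the last step uses \eqref{eq:parts}, \eqref{eq:zero}, and $\beta > \mu$.
Since $L = \int_{0}^{s} \dd t/(1-t)$, this contradicts \eqref{eq:tail}.
\end{IEEEproof}

\begin{remark}
For the $n$-ary symmetric channel, Theorem~\ref{th:main} is Witsenhausen's result \cite{witsenhausen}.
Letting the capacity of that channel tend to zero gives $\|\bp\|_{2} \le \|\bar{\bv}_{n}(\bp)\|_{2}$, the upper bound of \cite{topsoe} and of \cite{sakai} for $\alpha = 2$.
A transitive symmetry group would not suffice.
On $\mathbb{Z}_{4}$, with additive noise uniform on $\{0,2\}$, the input $\bp$ uniform on $\{0,2\}$ has $I(\bp, W) = 0 < I(\bar{\bv}_{n}(\bp), W)$.
\end{remark}

\subsection{Applications for sums over finite fields}
\label{sect:fields}

For a random variable $Z \sim \bp$ on the field $\F_{n}$, write $\lambda(Z) = \lambda(\bp)$.
Let $Z^{\circ}$ be set to $0$ with probability $\lambda(Z)$, and be drawn uniformly from $\F_{n}$ otherwise.
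Thus $Z^{\circ}$ is symmetric noise with $H(Z^{\circ}) = H(Z)$.
The parameter $\lambda(Z)$ plays the role of the entropy power: under addition of independent symmetric noises, it multiplies.

\begin{theorem}
\label{th:epi}
Let $n$ be a prime power.
Let $X$ be a random vector in $\F_{n}^{N}$, let $Z_{1}, \dots, Z_{N}$ take values in $\F_{n}$, and let $A = (A_{1}, \dots, A_{N})$ be uniform on $(\F_{n} \setminus \{0\})^{N}$.
Suppose that $X$, $A$, and all the $Z_{i}$ and $Z_{i}^{\circ}$ are independent. Then
\begin{align}
H \big( X + (A_{1} Z_{1}, \dots, A_{N} Z_{N}) \mid A \big) &\ge H \big( X + (Z_{1}^{\circ}, \dots, Z_{N}^{\circ}) \big),
\label{eq:vector} \\
H ( A_{1} Z_{1} + \dots + A_{N} Z_{N} \mid A ) &\ge \ln n - c \big( \lambda(Z_{1}) \cdots \lambda(Z_{N}) \big) .
\label{eq:epi}
\end{align}
Both hold with equality if each $Z_{i}$ has the law of $Z_{i}^{\circ}$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:epi}]
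First let $N = 1$, and consider the channel $W : z \mapsto (A, X + Az)$.
Here $Q$ is uniform and $G_{z}(a,y) = n P_{X}(y - az)$.
The rearrangement $T$ is constant.
For $z \neq z'$, the pair $(y - az, y - az')$ is uniform under $Q$ on the ordered pairs of distinct elements.
Hence $W$ is doubly symmetric.
Since $D_{W}(P_{Z}) = \ln n - H(X + AZ \mid A)$, and $a Z^{\circ}$ has the law of $Z^{\circ}$ for $a \neq 0$, Theorem~\ref{th:main} gives
\begin{align}
H(X + AZ \mid A) \ge H(X + Z^{\circ}) .
\label{eq:scalar}
\end{align}
For general $N$, replace $A_{i} Z_{i}$ by $Z_{i}^{\circ}$, one index at a time.
For \eqref{eq:vector}, use the chain rule and apply \eqref{eq:scalar} to the law of $X_{i}$ given the other output coordinates and the other multipliers.
For \eqref{eq:epi}, apply it to the sum of the other terms, given their multipliers.
Finally, $Z_{1}^{\circ} + \dots + Z_{N}^{\circ}$ is symmetric noise with parameter $\lambda(Z_{1}) \cdots \lambda(Z_{N})$.
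\end{IEEEproof}

Side information makes the parameter $\lambda$ random.
The next lemma, valid for every $n \ge 2$, replaces a random parameter by one with a single nonzero value.

\begin{lemma}
\label{lem:collapse}
Let $\Lambda$ be a random variable with finitely many values in $[0,1]$.
There are $\omega, \lambda \in [0,1]$ such that $\E c(\Lambda) = \omega \, c(\lambda)$ and
\begin{align}
\E \psi(\Lambda a) \le \omega \, \psi(\lambda a) \qquad \text{for all } a \in [-1, r] .
\label{eq:collapse}
\end{align}
If $\Lambda$ is constant, one can take $\omega = 1$ and $\lambda = \Lambda$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:collapse}]
We may assume that $\Pr(\Lambda > 0) > 0$.
The quotient $\E\psi(-\Lambda)/\E\psi(r\Lambda)$ is a weighted mean of values of the continuous function $\psi(-t)/\psi(rt)$.
So there are $\lambda \in (0,1]$ and $\omega > 0$ which give equality in \eqref{eq:collapse} at $a = -1$ and at $a = r$.
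Then $\E c(\Lambda) = \omega c(\lambda)$ by \eqref{eq:c}.
Put $g(t) = \omega (\lambda - t)_{+} - \E (\Lambda - t)_{+}$. By \eqref{eq:psi},
\begin{align}
\omega \psi(\lambda a) - \E \psi(\Lambda a) = \frac{a^{2}}{r} \int_{0}^{1} \phi_{a}(t) g(t) c''(t) \dd t, \qquad
\phi_{a}(t) \triangleq \frac{(1-t)(1+rt)}{1+at} .
\label{eq:phi}
\end{align}
Since $\phi_{-1} = 1+rt$ and $\phi_{r} = 1-t$, the function $g c''$ is orthogonal to all affine functions.
The function $g$ is concave on $[0,\lambda]$ and nonpositive on $[\lambda, 1]$, so $\{g > 0\}$ is an interval; if it is empty, then $g \equiv 0$.
Also $\phi_{a}'' = -2(1+a)(r-a)/(1+at)^{3} \le 0$.
Subtract from $\phi_{a}$ the affine function that agrees with it at the endpoints of $\{g > 0\}$.
The integrand in \eqref{eq:phi} becomes nonnegative, and \eqref{eq:collapse} follows.

If $\omega > 1$, then $g$ strictly decreases on $[0, \lambda]$.
It is then nonzero and changes sign at most once, which is incompatible with the orthogonality.
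Hence $\omega \le 1$.
\end{IEEEproof}

We obtain the least possible entropy at the output of a check node with random edge weights.

\begin{corollary}
\label{cor:combining}
Let $(Z_{i}, Y_{i})$, $1 \le i \le N$, be independent pairs with $Z_{i} \in \F_{n}$ and $C_{i} \triangleq \ln n - H(Z_{i} \mid Y_{i}) > 0$.
Let $A$ be as in Theorem~\ref{th:epi}, independent of them. Then
\begin{align}
H \bigg( \sum_{i=1}^{N} A_{i} Z_{i} \,\bigg|\, A, Y_{1}, \dots, Y_{N} \bigg)
\ge \ln n - \max_{\lambda_{i} \in [0,1] : \, c(\lambda_{i}) \ge C_{i}} \ c(\lambda_{1} \cdots \lambda_{N}) \prod_{i=1}^{N} \frac{C_{i}}{c(\lambda_{i})} ,
\end{align}
and the bound is attained for all values of $C_{1}, \dots, C_{N}$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:combining}]
Let $\Lambda_{i}$ be the parameter of the law of $Z_{i}$ given $Y_{i}$, so that $\E c(\Lambda_{i}) = C_{i}$.
By \eqref{eq:epi}, the entropy is at least $\ln n - \E c(\Lambda_{1} \cdots \Lambda_{N})$.
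By \eqref{eq:c} and $N$ applications of Lemma~\ref{lem:collapse}, $\E c(\Lambda_{1} \cdots \Lambda_{N}) \le c(\lambda_{1} \cdots \lambda_{N}) \prod_{i} \omega_{i}$, where $\omega_{i} = C_{i}/c(\lambda_{i}) \le 1$.
For equality, take maximizing $\lambda_{i}$.
Let $Z_{i}$ be symmetric noise of parameter $\lambda_{i}$ with probability $\omega_{i}$ and uniform otherwise, and let $Y_{i}$ indicate which case occurred.
\end{IEEEproof}

\subsection{Applications for codes and reliability functions}
\label{sect:codes}

Let $n \ge 2$ again be arbitrary.
For $\omega, \lambda \in [0,1]$, the \emph{errors-and-erasures channel} $V_{\omega, \lambda}$ erases its input with probability $1 - \omega$.
Otherwise it copies the input with probability $\lambda$, and outputs a uniform letter with probability $1 - \lambda$.
Thus $V_{1, \lambda}$ is the $n$-ary symmetric channel.
The capacity of $V_{\omega, \lambda}$ is $\omega c(\lambda)$, and
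\begin{align}
I(\bp, V_{\omega, \lambda}) = \omega c(\lambda) - \frac{\omega}{n} \sum_{x} \psi( \lambda (n p_{x} - 1) ) .
\label{eq:V}
\end{align}
For any DMC $W$ with $n$ inputs, let $\Lambda = \lambda(T/n)$ be the parameter of the posterior law of a uniform input.
Let $V(W) \triangleq V_{\omega, \lambda}$, with $(\omega, \lambda)$ supplied by Lemma~\ref{lem:collapse}.
The capacity of $V(W)$ is $\E c(\Lambda)$, the symmetric capacity of $W$.

Recall that $W$ is \emph{uniformly focusing} if the vectors $(W(y \mid x))_{x}$ are permutations of one another \cite{sakai}.
Every additive-noise channel on a finite group has this property.
For such channels $\Lambda$ is constant, and $V(W)$ is the $n$-ary symmetric channel.

\begin{theorem}
\label{th:capable}
Every doubly symmetric channel $W$ is more capable than the errors-and-erasures channel $V(W)$, which has the same capacity. That is,
\begin{align}
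I(\bp, W) \ge I(\bp, V(W)) \qquad \text{for all } \bp \in \mathcal{P}_{n} .
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:capable}]
We exchange the roles of the input and the posterior.
Condition on $T = (f_{1}, \dots, f_{n})$, and choose $\Sigma$ uniformly among the permutations with $G_{x} = f_{\Sigma(x)}$ for all $x$.
By Definition~\ref{def:doubly}, $\Sigma$ maps each ordered pair of distinct letters to a uniformly distributed such pair.
The same then holds for $\Sigma^{-1}$.
Hence
\begin{align}
W'(\sigma \mid j) \triangleq \Pr(\Sigma = \sigma \mid T) \, n p_{\sigma^{-1}(j)}
\end{align}
is a doubly symmetric channel with likelihood ratios $G'_{j} = n p_{\Sigma^{-1}(j)}$, and $\sum_{j} (f_{j}/n) G'_{j} = G_{\bp}$.
Theorem~\ref{th:main}, applied to $W'$ and the input $T/n$, gives
\begin{align}
\E[ \psi(G_{\bp} - 1) \mid T ] \le \frac{1}{n} \sum_{x} \psi( \Lambda (n p_{x} - 1) ) .
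\end{align}
Average over $T$, apply \eqref{eq:collapse}, and compare \eqref{eq:I} with \eqref{eq:V}.
\end{IEEEproof}

Let $\mathcal{C}$ be a code of length $N$ with $M$ equiprobable messages.
Write $P_{\mathrm{e}}(\mathcal{C}, W)$ for its error probability on $W$ under maximum-likelihood decoding.
Write $H(\mathcal{C}, W)$ for its equivocation, the entropy of the message given the output.
For permutations $\sigma = (\sigma_{1}, \dots, \sigma_{N})$ of the alphabet, $\sigma \mathcal{C}$ is obtained by applying $\sigma_{i}$ to the $i$th coordinate.
The passage from the more capable order to codes follows \cite{korner} and, in the binary case, \cite{sasoglu_thesis}.

\begin{theorem}
\label{th:codes}
Let $W$ be any DMC with $n$ inputs, and let $\Gamma$ be a doubly transitive group of permutations of the inputs.
For every code $\mathcal{C}$ of length $N$ and size $M$, there is $\sigma \in \Gamma^{N}$ such that
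\begin{align}
P_{\mathrm{e}}(\sigma \mathcal{C}, W) \le H(\sigma \mathcal{C}, W) \le H(\mathcal{C}, V(W)) \le \varepsilon \ln \frac{\mathrm{e} M}{\varepsilon},
\qquad \varepsilon \triangleq P_{\mathrm{e}}(\mathcal{C}, V(W)) .
\label{eq:codes}
\end{align}
If $W$ is an additive-noise channel on $\F_{n}$, then $V(W)$ is the $n$-ary symmetric channel with the same noise entropy, and \eqref{eq:codes} holds with each $\sigma_{i}$ a multiplication by a nonzero scalar.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:codes}]
Let $W^{\Gamma}$ draw $\gamma$ uniformly from $\Gamma$, send $\gamma x$ through $W$, and output the result together with $\gamma$.
This channel is doubly symmetric.
It has the same law of $\Lambda$ as $W$, so it is more capable than $V(W)$ by Theorem~\ref{th:capable}.

Replace $W^{\Gamma}$ by $V(W)$ in one coordinate at a time.
If $Y_{i}$ is the $i$th output and $O$ denotes the other outputs, then $I(X^{N}; Y_{i}, O) = I(X^{N}; O) + I(X_{i}; Y_{i} \mid O)$.
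So no replacement increases the mutual information.
Therefore the average of $H(\sigma\mathcal{C}, W)$ over $\Gamma^{N}$, which equals $H(\mathcal{C}, W^{\Gamma})$, is at most $H(\mathcal{C}, V(W))$.
This proves the middle inequality for some $\sigma$.
The first inequality follows from $1 - \max_{x} p_{x} \le H(\bp)$, and the last from Fano's inequality.

For additive noise, let $\Gamma$ consist of the maps $x \mapsto ax + b$ with $a \neq 0$.
The receiver can subtract the translations, so they do not affect the equivocation.
\end{IEEEproof}

Rescaling the coordinates preserves linearity and the weight enumerator.
Thus, if a sequence of linear codes has error probability $o(1/N)$ on the $n$-ary symmetric channel, then under each memoryless additive noise of the same entropy some sequence of equivalent linear codes has vanishing error probability.

Define the reliability function by $E(R, W) \triangleq \limsup_{N \to \infty} -\frac{1}{N} \ln \min_{\mathcal{C}} P_{\mathrm{e}}(\mathcal{C}, W)$, where $\mathcal{C}$ ranges over the codes of length $N$ and size $\lceil \mathrm{e}^{NR} \rceil$.
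Over $\F_{n}$, define $E_{\mathrm{lin}}(R, W)$ in the same way with linear codes of dimension $\lceil NR/\ln n \rceil$.

\begin{corollary}
\label{cor:reliability}
For every DMC $W$ with $n$ inputs,
\begin{align}
E(R, W) \ge E(R, V(W)) \qquad \text{for all } 0 < R < \ln n .
\end{align}
In particular, the following hold at each of these rates.
\begin{itemize}
\item[(i)] The infimum of $E(R, W)$ over all $n$-input DMCs of symmetric capacity $C$ equals its infimum over the channels $V_{\omega, \lambda}$ with $\omega c(\lambda) = C$.
\item[(ii)] Among uniformly focusing $n$-input channels of given symmetric capacity, the $n$-ary symmetric channel minimizes $E(R, W)$.
\item[(iii)] Among additive-noise channels on $\F_{n}$ of given noise entropy, it minimizes both $E(R, W)$ and $E_{\mathrm{lin}}(R, W)$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:reliability}]
The right-hand side of \eqref{eq:codes} increases with $\varepsilon \in [0,1]$.
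If $\varepsilon \le \mathrm{e}^{-NE}$ and $\ln M = O(N)$, it is $O(N) \, \mathrm{e}^{-NE}$.
This proves the comparison of reliability functions, and also that for linear codes in the additive case.
In each of (i)--(iii), the channel $V(W)$ belongs to the class considered.
\end{IEEEproof}

\section{Conclusion}

The distribution $\bv_{n}(\cdot)$, which maximizes the $\ell_{\alpha}$-norms at fixed entropy, also minimizes the mutual information of every doubly symmetric channel (Theorem~\ref{th:main}).
Only pairs of input letters enter the hypothesis, so the symmetry supplied by field multiplication is sufficient.
This gave the sharp inequalities of Theorem~\ref{th:epi}.
It also carried the extremality of the symmetric channel in \cite{sakai} from the $E_{0}$ function to individual codes, up to a relabeling of each coordinate, and to the reliability function at all rates.

We have not addressed three questions.
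The first is the opposite bound, in which the distribution $\bw_{n}(\cdot)$ of \cite{sakai} would take part.
The second is which errors-and-erasures channel is the worst at a given rate.
The third is whether Corollary~\ref{cor:reliability} remains true for asymmetric channels when the capacity replaces the symmetric capacity.

\end{document}
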